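\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\absconv}{\operatorname{absconv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Truncated Convex-Hull Bounds under Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
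Let $X$ be a random vector in $\R^N$ with independent coordinates, and let $\|\cdot\|$ be a seminorm. Hu and Wang showed that for Weibull$(r)$ coordinates, $0<r<1$, Lata{\l}a's convex-hull bound, which is a union bound over half-spaces, can miss the order of $\E\|X\|$. We prove that the union bound becomes sharp for every law, and at every probability level, once the half-spaces may truncate the coordinates. If $\cost_X(B)$ is the infimum of the sum of the Chernoff bounds over all covers of $B$ by monotone truncated half-spaces, then
\[
\Prob(\|X\|>Lu)\le \cost_X\{x:\|x\|>Lu\}\le L\,\Prob(\|X\|>u),\qquad u>0,
\]
with a universal constant $L$. No symmetry or integrability of $X$ is assumed. For symmetric coordinates with doubling moments we also prove the truncated version of the $L_{\log k}$ bound that Hu and Wang disproved. As an application, a negatively orthant dependent vector is dominated in tail by its independent version, in every norm and with universal constants. Finally, the untruncated bound for Weibull$(r)$ series holds in $\ell_2(F)$ if and only if the Banach space $F$ has cotype $2$.
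\end{abstract}

\section{Introduction and statement of the main results}

Consider a random vector $X=(X_1,\dots,X_N)$ with independent coordinates and a finite set $T\subset\R^N$. They define the canonical process $X_t=\ip tX$, $t\in T$. When the coordinates are centered, its size is measured by
\[
b_X(T):=\E\sup_{t\in T}X_t .
\]
The most elementary upper estimate for such a supremum is a union bound. This paper asks in what form a union bound is always sufficient.

For Gaussian coordinates, Talagrand's majorizing measure theorem \cite{Tal87,Tal21} provides vectors $y_k\in\R^N$ such that
\begin{equation}\label{eq:hull}
T-T\subset\absconv\{y_k:k\ge1\},\qquad
\|X_{y_k}\|_{L_{\log(k+2)}}\le C\,b_X(T),\quad k\ge1 .
\end{equation}
This convex-hull bound extends to the regular laws treated in \cite{Lat97,LT15}, and to random signs by the theorem of Bednorz and Lata{\l}a \cite{BL}. Lata{\l}a \cite{Lat23} studied how much further it reaches. For arbitrary log-concave tails, Hu, Wang and Wu \cite{HWW1,HWW2} characterized $b_X(T)$ and answered his convex-hull question in that class; see also \cite{BMM26}. For heavier tails the answer is negative. Hu and Wang \cite{HW} proved that \eqref{eq:hull} fails, even with a constant depending on $r$, for symmetric Weibull$(r)$ coordinates:
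\[
\Prob(|X_i|>u)=e^{-u^r},\qquad u\ge 0,\quad 0<r<1 .
\]

In what follows, $C$ and $c$ stand for positive universal constants, not necessarily the same at each occurrence. Dependence on a parameter is shown explicitly, as in $C(\alpha)$ or $\simeq_r$. We write $\|Z\|_{L_p}=(\E|Z|^p)^{1/p}$ for random variables and $\|y\|_p$ for the $\ell_p$-norm of a vector. The symbols $\eps_i$ denote independent random signs, independent of all other variables, and $\eps x=(\eps_ix_i)_i$. We put $[x]_a=\max\{-a,\min\{x,a\}\}$.

To see what should replace \eqref{eq:hull}, we pass to its polar form. Let $\|x\|_T=\sup_{s,t\in T}\ip{s-t}x$. The inclusion in \eqref{eq:hull} gives
\[
\{x:\|x\|_T>u\}\subset\bigcup_{k\ge1}\{x:|\ip{y_k}x|>u\}.
\]
For $u=e^2Cb_X(T)$, the probabilities of the sets on the right add up to less than $1/2$. Thus \eqref{eq:hull} bounds the process by one deterministic inclusion and a list of one-dimensional estimates. Such a proof applies equally to any dependent vector that obeys the same estimates. The search for explicit covers of this kind is a theme of Talagrand's work \cite{Tal10,Tal21}.

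The example in \cite{HW} consists of about $e^Q$ sign vectors in a dimension $d$ polynomial in $Q$. Their $L_Q$-moments are too large because one coordinate of $X$ may have size $Q^{1/r}$. There are only $d$ such events, but a union bound over linear forms counts each of them exponentially many times. This suggests counting them once and removing them from the other forms by truncation. We show that truncation is the only repair needed, whatever the law and the index set.

\begin{definition}\label{def:cost}
For a bounded box $\mathcal Q=\prod_i[a_i,b_i]$, $a_i\le b_i$, let $P_{\mathcal Q}x$ be the vector with coordinates $\max\{a_i,\min\{x_i,b_i\}\}$. A \emph{truncated form} is a function
\[
\ell(x)=\ip y{P_{\mathcal Q}x},\qquad x\in\R^N .
\]
It is \emph{monotone} if all $y_i\ge0$ or all $y_i\le0$. In that case we call $\{\ell\ge u\}$, $u\in\R$, a \emph{monotone truncated half-space}. Its \emph{Chernoff bound} is
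\[
\kappa_X(\ell,u):=\inf_{\theta\ge0}\E e^{\theta(\ell(X)-u)} .
\]
For $B\subset\R^N$, put
\[
\cost_X(B):=\inf\Bigl\{\sum_k\kappa_X(\ell_k,u_k):\ B\subset\bigcup_k\{\ell_k\ge u_k\}\Bigr\},
\]
where the infimum is over finite or countable families of monotone truncated half-spaces.
\end{definition}

The expectation in $\kappa_X$ is a product of one-dimensional integrals. The cost is monotone and subadditive in $B$. For Borel sets, $\Prob(X\in B)\le\cost_X(B)\le1$, where the upper bound comes from $\ell=0$, $u=0$. The main theorem reverses the lower bound for complements of symmetric convex sets.

\begin{theorem}\label{thm:main}
There is a universal constant $L$ with the following property. For every $N$, every random vector $X$ in $\R^N$ with independent coordinates, every seminorm $\|\cdot\|$ on $\R^N$ and every $u>0$,
\begin{equation}\label{eq:main}
\Prob(\|X\|>Lu)\le\cost_X\{x\in\R^N:\|x\|>Lu\}\le L\,\Prob(\|X\|>u).
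\end{equation}
\end{theorem}

\begin{remark}
The coordinates may have different laws, and they need not be symmetric or integrable. The cover contains every point with $\|x\|>Lu$, including the points outside the support of $X$. If the coordinates are symmetric and integrable, integration of \eqref{eq:main} gives
\[
2b_X(T)\le\int_0^\infty\cost_X\{x:\|x\|_T>u\}\,du\le2L^2b_X(T).
\]
\end{remark}

When the moments are doubling, the Chernoff bounds can be replaced by the moment condition of \eqref{eq:hull}.

\begin{theorem}\label{thm:moments}
Let $X_1,\dots,X_N$ be independent and symmetric, and assume that
\begin{equation}\label{eq:doubling}
0<\|X_i\|_{L_{2p}}\le\alpha\|X_i\|_{L_p}<\infty,\qquad p\ge1,\ i\le N .
\end{equation}
For every finite nonempty $T\subset\R^N$ and every $0<\eta<1$ there are truncated forms $g_k(x)=\sum_iy_{k,i}[x_i]_{a_{k,i}}$ such that
\[
\|g_k(X)\|_{L_{\log(k+2)}}\le\eta,\qquad k\ge1,
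\]
and, for every $x\in\R^N$,
\begin{equation}\label{eq:polar}
\sup_{k\ge1}|g_k(x)|\le1\quad\Longrightarrow\quad\|x\|_T\le C(\alpha,\eta)\,b_X(T).
\end{equation}
\end{theorem}

For $\eta=e^{-2}$, the union bound shows that $X$ satisfies the hypothesis of \eqref{eq:polar} with probability greater than $1/2$. If the $g_k$ were required to be linear, the assertion would be equivalent to \eqref{eq:hull} by the bipolar theorem. All Weibull laws satisfy \eqref{eq:doubling}. Hence the statement disproved in \cite{HW} becomes true after truncation.

Truncated covers retain the ability to control dependent vectors. A random vector $Y$ is \emph{negatively orthant dependent} if, for all $a\in\R^N$,
\[
\Prob(Y_i>a_i\ \forall i)\le\prod_i\Prob(Y_i>a_i),\qquad
\Prob(Y_i<a_i\ \forall i)\le\prod_i\Prob(Y_i<a_i).
\]
This is weaker than negative association \cite{JP}. It holds for samples drawn without replacement, for multinomial vectors, and for strongly Rayleigh measures such as uniform spanning trees \cite{BBL}.

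\begin{theorem}\label{thm:negative}
Let $Y$ be a negatively orthant dependent vector in $\R^N$. Let $X_1,\dots,X_N$ be independent, with $X_i$ distributed as $Y_i$. Then, for all vectors $v_0,\dots,v_N$ in any normed space and all $u>0$,
\[
\Prob\Bigl(\Bigl\|v_0+\sum_{i=1}^NY_iv_i\Bigr\|>Lu\Bigr)\le L\,\Prob\Bigl(\Bigl\|v_0+\sum_{i=1}^NX_iv_i\Bigr\|>u\Bigr),
\]
where $L$ is the constant of Theorem \ref{thm:main}.
\end{theorem}

For real sums of negatively associated variables, a comparison with the independent case was proved by Shao \cite{Shao}. The vector-valued results known to us need stronger structure; examples are the matrix Chernoff bounds for strongly Rayleigh and related measures in \cite{KS,KKS}. Theorem \ref{thm:negative} transfers, up to constants, every upper tail bound for a norm of $v_0+\sum_iX_iv_i$. For instance, let $Y_i\in[0,1]$, and let $A_i$ be positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$ and $\sum_i(\E Y_i)A_i=I$. The independent matrix Chernoff bound \cite{Tropp} then gives
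\[
\Prob\Bigl(\Bigl\|\sum_iY_iA_i-I\Bigr\|>u\Bigr)\le Cd\,e^{-cu^2/R},\qquad0<u\le1,
\]
under negative orthant dependence alone.

Our last result describes when truncation can be avoided. Fix $0<r<1$, and let the $X_i$ be independent symmetric Weibull$(r)$ variables. We say that a Banach space $F$ has the \emph{convex-hull property} if there is $K<\infty$ such that, for all $N$ and all $v_1,\dots,v_N\in F$, one can find $y_k\in\R^N$ with
\begin{equation}\label{eq:property}
\Bigl\|\sum_ix_iv_i\Bigr\|\le\sup_{k\ge1}|\ip{y_k}x|\quad(x\in\R^N),\qquad
\sup_{k\ge1}\|X_{y_k}\|_{L_{\log(k+2)}}\le K\,\E\Bigl\|\sum_iX_iv_i\Bigr\|.
\end{equation}
In these terms, the theorem of \cite{HW} says that $\ell_\infty$ fails the property. On the positive side, Lata{\l}a \cite{Lat23} treated ellipsoids, which correspond to Hilbert spaces.

\begin{theorem}\label{thm:cotype}
Fix $0<r<1$. Every Banach space of cotype $2$ has the convex-hull property. Conversely, if $\ell_s(F)$ has the property for some $1\le s<\infty$, then $F$ has cotype $2$. In particular, $\ell_2(F)$ has the property if and only if $F$ has cotype $2$, and $\ell_q$, $1\le q<\infty$, has it if and only if $q\le2$.
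\end{theorem}

The converse uses the passage to $\ell_s(F)$. We do not claim that the property of $F$ alone implies cotype $2$.

We now describe the proof of Theorem \ref{thm:main} and its sources. It rests on two deep theorems. The first is the chaining lower bound for random series, due to Bednorz and Martynek \cite{BM} and Talagrand \cite[Chapter 11]{Tal21}. The second is the theorem of Park and Pham \cite{PP} on positive selector processes. Explicit covers for other \emph{positive} processes were obtained in \cite{PP,BMM}.

The decomposition theorems of \cite{BM,Tal21} stop each coordinate of a chain at its first large increment. They bound the remainder by the argument of Gin\'e and Zinn \cite{GZ}. We follow that scheme, with one change. Stopping produces functions $x\one_{\{|x|\le a\}}$ and a remainder, and neither is monotone. We use $[x]_a$ instead, and show that the \emph{total variation} of the new remainder still defines a bounded positive process. The chain is then controlled by truncated forms, and the remainder by orthants.

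To reach a probability level $\delta$, we apply the construction to about $1/\delta$ independent copies of $X$. We then show that the cost of the cover splits among the copies. Maxima of independent copies were used to compare tails in \cite{dlPMS}.

Section \ref{sec:prelim} states the results we quote and some properties of the cost. Section \ref{sec:decomposition} contains the decomposition, and Section \ref{sec:orthants} the orthant covers. The two are combined in Section \ref{sec:copies}. Theorems \ref{thm:main}, \ref{thm:moments} and \ref{thm:negative} are proved in Section \ref{sec:proofs}, and Theorem \ref{thm:cotype} in Section \ref{sec:cotype}.

\section{Known estimates and preliminary reductions}\label{sec:prelim}

We first state the two main inputs. Nested partitions $(\mathcal A_n)_{n\ge0}$ of $T$ are \emph{admissible} if $\mathcal A_0=\{T\}$ and $|\mathcal A_n|\le2^{2^n}$. We write $A_n(t)$ for the cell of $\mathcal A_n$ that contains $t$.

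\begin{theorem}[{\cite[Theorem 11.7.1]{Tal21}; see also \cite{BM}}]\label{thm:chain}
There is a universal constant $C_0\ge4$ with the following property. Let $X_1,\dots,X_N$ be independent, symmetric and integrable, and let $T\subset\R^N$ be finite with $b_X(T)>0$. Then there are admissible partitions $(\mathcal A_n)$ and numbers $\lambda_n(A)>0$, $A\in\mathcal A_n$, such that
\begin{equation}\label{eq:chain1}
\sum_i\E\min\Bigl\{1,\frac{(s_i-t_i)^2X_i^2}{\lambda_n(A)^2}\Bigr\}\le C_02^n,\qquad s,t\in A\in\mathcal A_n,
\end{equation}
and
\begin{equation}\label{eq:chain2}
\sum_{n\ge0}2^n\lambda_n(A_n(t))\le C_0b_X(T),\qquad t\in T .
\end{equation}
\end{theorem}

\begin{theorem}[Park and Pham \cite{PP}]\label{thm:PP}
There is a universal constant $C_1$ with the following property. Let $\Omega$ be a finite set, let $0<p<1$, and let $\Omega_p$ contain each element of $\Omega$ independently with probability $p$. Let $\mathcal W$ be a finite family of functions $w:\Omega\to[0,\infty)$, and put $\Psi(A)=\max_{w\in\mathcal W}\sum_{\omega\in A}w(\omega)$. Then there is a family $\mathcal G$ of subsets of $\Omega$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $A\subset\Omega$ with $\Psi(A)>C_1\E\Psi(\Omega_p)$ contains a member of $\mathcal G$.
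\end{theorem}

We also use some classical inequalities; see \cite[Chapters 2, 4 and 6]{LedTal}. If $Z_i$ are independent symmetric random vectors, L\'evy's inequality gives
\begin{equation}\label{eq:levy}
\Prob\bigl(\max_i\|Z_i\|>u\bigr)\le2\,\Prob\Bigl(\Bigl\|\sum_iZ_i\Bigr\|>u\Bigr).
\end{equation}
If in addition $\|Z_i\|\le a$, the Hoffmann-J{\o}rgensen inequality gives
\begin{equation}\label{eq:HJ}
\Prob\Bigl(\Bigl\|\sum_iZ_i\Bigr\|>u\Bigr)\le\frac1{24}\quad\Longrightarrow\quad\E\Bigl\|\sum_iZ_i\Bigr\|\le6(a+u).
\end{equation}
For independent events $B_i$ with $s=\sum_i\Prob(B_i)$,
\begin{equation}\label{eq:union}
\Prob\Bigl(\bigcup_iB_i\Bigr)\ge1-e^{-s}\ge\frac s{1+s}.
\end{equation}
Finally, if $Z_i$ are independent real variables with $|Z_i|\le1$, and $\theta\ge0$, then
\begin{equation}\label{eq:bennett}
\E\exp\Bigl(\theta\sum_i(Z_i-\E Z_i)\Bigr)\le\exp\Bigl((e^\theta-1-\theta)\sum_i\E Z_i^2\Bigr).
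\end{equation}
This follows from $\log x\le x-1$ and from $e^{\theta z}-1-\theta z\le(e^\theta-1-\theta)z^2$ for $|z|\le1$.

\begin{definition}
A \emph{positive functional} is a function on $[0,\infty)^N$ of the form
\[
\Phi(x)=\max_{t\in T}\sum_iH_{t,i}(x_i),
\]
where $T$ is finite and each $H_{t,i}$ is Lipschitz and nondecreasing, with $H_{t,i}(0)=0$.
\end{definition}

\begin{lemma}\label{lem:thinning}
Let $\xi$ and $\zeta$ be random vectors, each with independent nonnegative coordinates. Suppose that $K\ge1$ and $\Prob(\zeta_i>x)\le K\Prob(\xi_i>x)$ for all $i$ and $x\ge0$. Let $\Phi$ be a positive functional, or let $\Phi(x)=\E\|\eps x\|$ for a seminorm. Then $\E\Phi(\zeta)\le K\,\E\Phi(\xi)$.
\end{lemma}

\begin{proof}
Let $\delta_i$ be independent $\{0,1\}$-valued variables with mean $1/K$, independent of $\zeta$. Then $\delta_i\zeta_i$ is stochastically smaller than $\xi_i$. In both cases $\Phi$ is nondecreasing in each coordinate, and Jensen's inequality gives $\E\Phi((\delta_ix_i)_i)\ge\Phi(x)/K$. Hence
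\[
\E\Phi(\zeta)\le K\,\E\Phi((\delta_i\zeta_i)_i)\le K\,\E\Phi(\xi).\qedhere
\]
\end{proof}

An \emph{orthant} is a set of the form $\{x:x_i\ge a_i\ \forall i\in I\}$ or $\{x:x_i\le a_i\ \forall i\in I\}$. We call $I$ its index set.

\begin{lemma}\label{lem:cost}
Let $X$ have independent coordinates.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every orthant $O$ satisfies $\cost_X(O)=\Prob(X\in O)$.
\item Let $\ell(x)=\sum_if_i(x_i)$, where $f_i(x)=y_i[x]_{a_i}$ and $|f_i|\le1$. Suppose that $\sigma^2:=\sum_i\E f_i(X_i)^2\le\nu$, where $\nu\ge1$. Then
\[
\cost_X\{x:|\ell(x)-\E\ell(X)|\ge16\nu\}\le4\,\frac{\sigma^2}\nu\,e^{-\nu}.
\]
\item If $\psi(x)=P_{\mathcal Q}x-m$ with $m\in\R^N$, then $\cost_X(\psi^{-1}(B))\le\cost_{\psi(X)}(B)$ for every $B\subset\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an upper orthant, let $\ell(x)$ be the sum over $i\in I$ of the projections of $x_i$ onto $[a_i-1,a_i]$, and let $u=\sum_{i\in I}a_i$. Then $\ell\le u$ everywhere, with equality exactly on $O$. Therefore $\E e^{\theta(\ell(X)-u)}\to\Prob(X\in O)$ as $\theta\to\infty$. Lower orthants are treated in the same way.

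(b) Split $\ell$ into two monotone forms according to the signs of the $y_i$. The set in question is covered by the four sets $\{g\ge\E g(X)+8\nu\}$, where $g$ is one of the two parts or its negative. If $\sigma=0$, their Chernoff bounds vanish. Otherwise apply \eqref{eq:bennett} with $e^\theta=8\nu/\sigma^2$. Each Chernoff bound is at most
\[
\exp(e^\theta\sigma^2-8\nu\theta)=\Bigl(\frac{e\sigma^2}{8\nu}\Bigr)^{8\nu}\le\frac{\sigma^2}\nu e^{-\nu}.
\]

(c) The composition of the projections onto two intervals is the projection onto an interval, possibly a single point. Hence, for a monotone truncated form $\ell$, the function $\ell\circ\psi$ is a monotone truncated form plus a constant. A cover of $B$ therefore pulls back to a cover of $\psi^{-1}(B)$ with the same Chernoff bounds.
\end{proof}

\section{Decomposition of linear forms into truncated forms}\label{sec:decomposition}

In this section we place the linear forms $\ip t\cdot$, $t\in T$, in a multiple of the convex hull of well-controlled truncated forms. The error is bounded by a positive functional of $(|x_i|)_i$. The approximation holds separately in each coordinate, which will be needed in Section \ref{sec:copies}.

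\begin{proposition}\label{prop:decomposition}
Let $X_1,\dots,X_N$ be independent and integrable. Let $T\subset\R^N$ be finite with $0\in T$, and let $S>0$ satisfy
\[
\E\max_{t\in T}\Bigl|\sum_i\eps_it_iX_i\Bigr|\le S .
\]
Then there are finitely many forms $\ell_k(x)=\sum_if_{k,i}(x_i)$ with $f_{k,i}(x)=y_{k,i}[x]_{a_{k,i}}$, weights $\nu_k\ge1$, coefficients $\beta_k(t)\ge0$, and a positive functional $\Phi(x)=\max_{t\in T}\sum_iH_{t,i}(x_i)$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|f_{k,i}|\le1$, $\ \sum_i\E f_{k,i}(X_i)^2\le\nu_k$, and $\ \sum_ke^{-\nu_k}\le1$;
\item $\sum_k\beta_k(t)\nu_k\le CS$ for all $t\in T$;
\item $\bigl|t_ix-\sum_k\beta_k(t)f_{k,i}(x)\bigr|\le H_{t,i}(|x|)$ for all $t\in T$, $i\le N$ and $x\in\R$;
\item $\E\Phi(|X_1|,\dots,|X_N|)\le CS$.
\end{enumerate}
\end{proposition}

\begin{proof}
The statement involves only the laws of the $|X_i|$, so we may assume that the $X_i$ are symmetric. Then $b_X(T)\le S$. If $b_X(T)=0$, every $t_iX_i$ vanishes almost surely, and we take no forms and $H_{t,i}(x)=|t_i|x$.

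Otherwise apply Theorem \ref{thm:chain}. Fix $n_*\ge1$ with $2^{2^{n_*}}\ge|T|$, and replace $\mathcal A_{n_*}$ by the partition into singletons. For $n\le n_*$ choose $\pi_n(t)\in A_n(t)$ depending only on the cell, with $\pi_0(t)=0$. Note that $\pi_{n_*}(t)=t$. We usually suppress $t$ from the notation. For $0\le n<n_*$ put
\[
\Delta_n=\pi_{n+1}-\pi_n,\qquad\lambda_n=\lambda_n(A_n(t)),\qquad\Lambda_n=\sum_{n\le m<n_*}\lambda_m,
\]
and let $\Lambda_{n_*}=0$. Sums over $n$ below are restricted to $0\le n<n_*$. By \eqref{eq:chain2},
\begin{equation}\label{eq:Lambda}
\sum_n2^n\Lambda_n\le2C_0S .
\end{equation}
The points $t$, $\pi_n$ and $\pi_{n+1}$ lie in $A_n(t)$, so \eqref{eq:chain1} gives
\begin{equation}\label{eq:counts}
\sum_i\Prob(|\Delta_{n,i}X_i|>\lambda_n)\le C_02^n,\qquad
\sum_i\Prob(|(t_i-\pi_{n,i})X_i|>\lambda_n)\le C_02^n .
\end{equation}

\emph{Step 1: the forms.} Define
\[
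a_{n,i}=\min_{m\le n}\frac{\lambda_m}{|\Delta_{m,i}|},\qquad
f_{n,i}(x)=\frac{\Delta_{n,i}}{\lambda_n}[x]_{a_{n,i}},\qquad
\ell_{n,t}(x)=\sum_if_{n,i}(x_i).
\]
If $a_{n,i}=\infty$, then $\Delta_{n,i}=0$ and $f_{n,i}=0$. In all cases
\[
|f_{n,i}(x)|\le\min\{1,|\Delta_{n,i}x|/\lambda_n\}.
\]
The form $\ell_{n,t}$ depends on $t$ only through $A_{n+1}(t)$. We index the forms by the pairs $k=(n,A)$ with $A\in\mathcal A_{n+1}$, and set
\[
\nu_k=C_02^n,\qquad\beta_k(t)=\lambda_n(A_n(t))\one_{\{t\in A\}} .
\]
Since $C_0\ge4$, we have $\sum_ke^{-\nu_k}\le\sum_n(4e^{-4})^{2^n}\le1$. Together with \eqref{eq:chain1} and \eqref{eq:chain2}, this proves (i) and (ii).

\emph{Step 2: the remainder and its variation.} Fix $t$ and $i$. The function
\[
R_{t,i}(x)=t_ix-\sum_n\Delta_{n,i}[x]_{a_{n,i}}
\]
is odd. For $u\ge0$, let $\tau(u)$ be the least $n$ with $|\Delta_{n,i}|u>\lambda_n$, and let $\tau(u)=n_*$ if there is none. Then $\tau$ is nonincreasing, and for $n<n_*$ we have $\tau(u)\le n$ exactly when $a_{n,i}<u$. Hence, for $x\ge0$,
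\[
R_{t,i}(x)=\sum_n\Delta_{n,i}(x-a_{n,i})_+=\int_0^x(t_i-\pi_{\tau(u),i})\,du .
\]
We define
\[
H_{t,i}(x)=\int_0^x|t_i-\pi_{\tau(u),i}|\,du .
\]
This function is Lipschitz and nondecreasing, it vanishes at $0$, and it satisfies (iii). It remains to prove (iv).

The integrand may change sign, so $H_{t,i}$ can exceed $|R_{t,i}|$. To control the difference, note that
\[
\int_0^x|\pi_{\tau(u),i}-\pi_{\tau(x),i}|\,du
\le\sum_{n\ge\tau(x)}|\Delta_{n,i}|\int_0^x\one_{\{\tau(u)>n\}}\,du
=\sum_{n\ge\tau(x)}|\Delta_{n,i}|a_{n,i}\le\Lambda_{\tau(x)} .
\]
Put
\[
\rho_{t,i}(x)=x|t_i-\pi_{\tau(x),i}|,\qquad
U_{t,i}(x)=\sum_n\Lambda_n\one_{\{|\Delta_{n,i}|x>\lambda_n\}} .
\]
We have $\Lambda_{\tau(x)}\le U_{t,i}(x)$. Thus both $|R_{t,i}|$ and $H_{t,i}$ differ from $\rho_{t,i}$ by at most $U_{t,i}$. In particular, on $[0,\infty)$,
\begin{equation}\label{eq:HR}
|R_{t,i}|\le\rho_{t,i}+U_{t,i},\qquad H_{t,i}\le|R_{t,i}|+2U_{t,i}.
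\end{equation}

\emph{Step 3: the mean of the remainder.} We claim that, for $x\ge0$,
\begin{equation}\label{eq:rho}
\rho_{t,i}(x)\le U_{t,i}(x)+2\sum_{n\ge1}\Lambda_{n-1}\one_{\{x|t_i-\pi_{n,i}|>\lambda_n\}}
+(x|t_i|+\Lambda_0)\one_{\{x|t_i|>\lambda_0\}} .
\end{equation}
Write $\tau=\tau(x)$. If $\tau=n_*$, the left-hand side is zero. Otherwise let $l$ be the least $n\le\tau$ with $x|t_i-\pi_{n,i}|>\lambda_n$. If there is no such $n$, then $\rho_{t,i}(x)\le\lambda_\tau\le U_{t,i}(x)$. In the remaining cases we use that $x|\Delta_{n,i}|\le\lambda_n$ for $n<\tau$. If $l\ge1$, this gives
\[
\rho_{t,i}(x)\le x|t_i-\pi_{l-1,i}|+\sum_{l-1\le n<\tau}x|\Delta_{n,i}|\le2\Lambda_{l-1}.
\]
If $l=0$, it gives $\rho_{t,i}(x)\le x|t_i|+\Lambda_0$. This proves \eqref{eq:rho}.

For $u\ge\lambda_0$, the estimates \eqref{eq:counts} and \eqref{eq:union} imply
\[
\sum_i\Prob(|t_iX_i|>u)\le(1+C_0)\,\Prob\bigl(\max_i|t_iX_i|>u\bigr).
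\]
We integrate this bound and use the inequality $\max_i|z_i|\le\E|\sum_i\eps_iz_i|$ to obtain
\[
\sum_i\E|t_iX_i|\one_{\{|t_iX_i|>\lambda_0\}}\le(1+C_0)\,\E\max_i|t_iX_i|\le(1+C_0)S .
\]
The other terms of \eqref{eq:rho} are estimated by \eqref{eq:counts} and \eqref{eq:Lambda}. By \eqref{eq:HR},
\begin{equation}\label{eq:mean}
\max_{t\in T}\sum_i\E|R_{t,i}(X_i)|\le CS .
\end{equation}

\emph{Step 4: the supremum of the remainder.} Let $M_{n,t}=\#\{i:|\Delta_{n,i}X_i|>\lambda_n\}$ and
\[
Z=\max_{n,t}2^{-n}\max\{|\ell_{n,t}(X)|,M_{n,t}\}.
\]
By symmetry $\E\ell_{n,t}(X)=0$, so \eqref{eq:bennett} gives $\E e^{\pm\ell_{n,t}(X)}\le e^{C_02^n}$. By \eqref{eq:counts}, $\E e^{M_{n,t}}\le e^{2C_02^n}$. At level $n$ there are at most $2^{2^{n+1}}$ distinct variables of each kind. Therefore
\[
\Prob(Z>u)\le3\sum_n\exp\bigl(2^n(2+2C_0-u)\bigr),
\]
and $\E Z\le C$. Using \eqref{eq:Lambda} and the identity $\sum_iR_{t,i}(X_i)=X_t-\sum_n\lambda_n\ell_{n,t}(X)$, we get
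\begin{equation}\label{eq:signed}
\E\max_t\sum_iU_{t,i}(|X_i|)\le CS,\qquad\E\max_t\Bigl|\sum_iR_{t,i}(X_i)\Bigr|\le CS .
\end{equation}
Symmetrization and the contraction principle \cite[Theorem 4.12]{LedTal} yield
\[
\E\max_t\sum_i|R_{t,i}(X_i)|\le\max_t\sum_i\E|R_{t,i}(X_i)|+4\,\E\max_t\Bigl|\sum_i\eps_iR_{t,i}(X_i)\Bigr|.
\]
The signs in the last term may be removed, because the $R_{t,i}$ are odd and the $X_i$ are symmetric. By \eqref{eq:mean} and \eqref{eq:signed}, the right-hand side is at most $CS$. Assertion (iv) now follows from \eqref{eq:HR} and \eqref{eq:signed}.
\end{proof}

\section{Orthant covers for positive functionals}\label{sec:orthants}

We next cover the set on which the remainder is large. The following statement is close to the results for positive processes in \cite{PP,BMM}. We need it for arbitrary marginals and at every point of $[0,\infty)^N$, so we derive it from Theorem \ref{thm:PP}.

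\begin{proposition}\label{prop:orthants}
Let $\xi$ have independent nonnegative coordinates. Let $\Phi$ be a positive functional, and let $S>0$ satisfy $\E\Phi(\xi)\le S$. Then the set $\{x\in[0,\infty)^N:\Phi(x)>CS\}$ is covered by a finite family $\mathcal O$ of orthants $\{x:x_i\ge a_i\ \forall i\in I\}$ such that all thresholds $a_i$ are strictly positive and
\[
\sum_{O\in\mathcal O}\Prob(\xi\in O)\le\frac34 .
\]
\end{proposition}

\begin{proof}
Choose $J$ with $N2^{-J}\le1/4$. For $0\le j\le J$ let
\[
q_{i,j}=\min\{q\ge0:\Prob(\xi_i>q)\le2^{-j}\},
\]
so that $q_{i,0}=0$. Put $p=2^{-J}$ and
\[
\Omega=\{(i,j,l):i\le N,\ 0\le j<J,\ 1\le l\le2^{J-j}\}.
\]
Call $D\subset\Omega$ a \emph{transversal} if its elements have distinct first coordinates. Let $\mathcal W$ consist of the functions
\[
(i,j,l)\longmapsto H_{t,i}(q_{i,j+1})\one_D(i,j,l),
\]
where $t\in T$ and $D$ is a transversal. Let $\Psi$ be as in Theorem \ref{thm:PP}.

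Define $\zeta_i$ to be the largest $q_{i,j+1}$ with $(i,j,l)\in\Omega_p$ for some $l$, and $\zeta_i=0$ if there is no such element. The $\zeta_i$ are independent, and $\Psi(\Omega_p)=\Phi(\zeta)$. Given $0\le x<q_{i,J}$, let $j_0$ be the least $j$ with $q_{i,j+1}>x$. Then
\[
\Prob(\zeta_i>x)\le\sum_{j\ge j_0}2^{-j}\le4\cdot2^{-j_0-1}\le4\,\Prob(\xi_i>x).
\]
For $x\ge q_{i,J}$ the left-hand side is zero. Lemma \ref{lem:thinning} gives $\E\Psi(\Omega_p)\le4S$.

Take the family $\mathcal G$ of Theorem \ref{thm:PP}. For each pair $(i,j)$ choose $l(i,j)$ uniformly and independently in $\{1,\dots,2^{J-j}\}$. Retain those transversals $G\in\mathcal G$ all of whose elements have the form $(i,j,l(i,j))$. To a transversal $G$ associate the open orthant
\[
O_G=\{x:x_i>q_{i,j}\text{ for all }(i,j,l)\in G\}.
\]
The probability that $G$ is retained is $\prod_{(i,j,l)\in G}2^{j-J}$, while $\Prob(\xi\in O_G)\le\prod_{(i,j,l)\in G}2^{-j}$. The product of these two numbers is at most $p^{|G|}$. We may therefore fix the $l(i,j)$ so that the retained orthants have total probability at most $1/2$. We add the $N$ sets $\{x_i>q_{i,J}\}$, whose total probability is at most $1/4$.

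These sets cover $\{\Phi>4C_1S\}$. Indeed, suppose that $\Phi(x)>4C_1S$ and $x_i\le q_{i,J}$ for all $i$. For each $i$ with $x_i>0$, choose $j_i$ with $q_{i,j_i}<x_i\le q_{i,j_i+1}$. The transversal
\[
A=\{(i,j_i,l(i,j_i)):x_i>0\}
\]
satisfies $\Psi(A)\ge\Phi(x)>C_1\E\Psi(\Omega_p)$. Hence it contains some $G\in\mathcal G$. This $G$ is retained, and $x\in O_G$.

It remains to make the orthants closed and the thresholds positive. Since $\Phi$ is Lipschitz, there is $h>0$ with $\Phi(x)\le\Phi(((x_i-h)_+)_i)+S$ for all $x$. Replace every condition $x_i>q$ by $x_i\ge q+h$. No probability increases, and the new orthants cover $\{\Phi>(4C_1+1)S\}$.
\end{proof}

\section{Covers of small cost from independent copies}\label{sec:copies}

The two preceding propositions give a cover of bounded cost. To obtain a small cost, we apply them to $n$ independent copies of the vector. One of the copies then receives at most a fraction $1/n$ of the total.

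\begin{proposition}\label{prop:copies}
Let $W$ be a random vector in $\R^N$ with independent integrable coordinates, and let $\|\cdot\|$ be a seminorm. Let $(\eps^j,W^j)$, $j\le n$, be independent copies of $(\eps,W)$, and let $S>0$ satisfy $\E\max_{j\le n}\|\eps^jW^j\|\le S$. Then
\[
\cost_W\{w\in\R^N:\|w-\E W\|>CS\}\le\frac6n .
\]
\end{proposition}

\begin{proof}
Choose a finite symmetric set $T\ni0$ such that
\[
\tfrac12\|w\|\le\max_{t\in T}\ip tw\le\|w\|,\qquad w\in\R^N .
\]
Index the coordinates of $(\R^N)^n$ by pairs $(j,i)$. For $w\in\R^N$, let $w^{(j)}$ be the vector equal to $w$ in block $j$ and to zero elsewhere.

Apply Proposition \ref{prop:decomposition} to $\mathbf W=(W^1,\dots,W^n)$ and the set $\{t^{(j)}:t\in T,\ j\le n\}$. For the resulting forms put
\[
\ell_k^j(w)=\sum_if_{k,(j,i)}(w_i),\qquad\sigma_{k,j}^2=\sum_i\E f_{k,(j,i)}(W_i)^2 .
\]
Then $\sum_j\sigma_{k,j}^2\le\nu_k$ for each $k$.

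Next apply Proposition \ref{prop:orthants} to $\Phi$ and to each of the positive and negative parts $\mathbf W_+$ and $\mathbf W_-$. We obtain a family $\mathcal O$ of upper orthants with positive thresholds and lower orthants with negative thresholds. Their total probability under the law of $\mathbf W$ is at most $2$, and their index sets are nonempty. Outside their union, $\Phi(\mathbf w_+)\le CS$ and $\Phi(\mathbf w_-)\le CS$.

Let $\mathcal O_j$ consist of the members of $\mathcal O$ whose index set lies in block $j$, regarded as subsets of $\R^N$. Define
\[
B_j=\bigcup_k\{w:|\ell_k^j(w)-\E\ell_k^j(W)|\ge16\nu_k\}\ \cup\bigcup_{O\in\mathcal O_j}O .
\]
By parts (a) and (b) of Lemma \ref{lem:cost},
\[
\sum_{j\le n}\cost_W(B_j)\le4\sum_ke^{-\nu_k}\sum_{j\le n}\frac{\sigma_{k,j}^2}{\nu_k}+2\le6 .
\]
Fix $j$ with $\cost_W(B_j)\le6/n$, and let $w\notin B_j$.

Because of the signs of the thresholds, an orthant of $\mathcal O$ containing $w^{(j)}$ must have its index set in block $j$. Hence no orthant of $\mathcal O$ contains $w^{(j)}$, and
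\[
\Phi(|w^{(j)}|)\le\Phi(w^{(j)}_+)+\Phi(w^{(j)}_-)\le CS,
\]
where the absolute value is taken coordinatewise. Let $t\in T$. We apply Proposition \ref{prop:decomposition}(iii) to $t^{(j)}$ in the coordinates of block $j$, once at $w$ and once at $W$. This gives
\[
\ip t{w-\E W}\le\sum_k\beta_k(t^{(j)})\bigl(\ell_k^j(w)-\E\ell_k^j(W)\bigr)+\Phi(|w^{(j)}|)+\E\Phi(|\mathbf W|)\le CS,
\]
by (ii) and (iv). Thus $\|w-\E W\|\le CS$ outside $B_j$.
\end{proof}

\section{Proofs of the truncated bounds and of the comparison theorem}\label{sec:proofs}

We first remove the integrability assumption and the centering from Proposition \ref{prop:copies}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the second inequality needs proof. Rescaling the seminorm, we take $u=1$. We delete the coordinates with $\|e_i\|=0$, on which the seminorm does not depend. Since the cost never exceeds $1$, we may assume that $\Prob(\|X\|>1)<10^{-4}$. Fix $\delta$ with
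\[
\Prob(\|X\|>1)<\delta<10^{-4},
\]
and put $n=\lfloor1/(144\delta)\rfloor$. Then $n\ge1/(288\delta)$.

Let $\widetilde X=X-X'$, where $X'$ is an independent copy of $X$, and let $\widetilde X^1,\dots,\widetilde X^n$ be independent copies of $\widetilde X$. Then
\[
\Prob\bigl(\max_j\|\widetilde X^j\|>2\bigr)\le2n\delta\le\frac1{72}.
\]
Put $c_i=2/\|e_i\|$. We apply \eqref{eq:levy} in $(\R^N)^n$, with the seminorm $\max_j\|x^j\|$, to obtain
\begin{equation}\label{eq:jumps}
\Prob\bigl(|\widetilde X_i^j|>c_i\text{ for some }i,j\bigr)\le\frac1{36}.
\end{equation}
The truncated vectors $V^j=([\widetilde X_i^j]_{2c_i})_i$ therefore satisfy
\[
\Prob\bigl(\max_j\|V^j\|>2\bigr)\le\frac1{72}+\frac1{36}=\frac1{24}.
\]
Each coordinate contributes a summand of seminorm at most $4$. By \eqref{eq:HJ}, $\E\max_j\|V^j\|\le36$.

Let $m_i$ be a median of $X_i$. The weak symmetrization inequality reads
\[
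\Prob(|X_i-m_i|>x)\le2\,\Prob(|\widetilde X_i|>x),\qquad x\ge0 .
\]
Put $\psi(x)=([x_i-m_i]_{2c_i})_i$ and $W=\psi(X)$. Lemma \ref{lem:thinning} gives $\E\max_j\|\eps^jW^j\|\le72$. By Proposition \ref{prop:copies} and Lemma \ref{lem:cost}(c), there is a universal constant $C_2$ such that
\[
\cost_X\{x:\|\psi(x)-\E W\|>C_2\}\le\frac6n .
\]

We have $\psi(x)=x-m$ outside the $2N$ orthants $\{x_i\ge m_i+2c_i\}$ and $\{x_i\le m_i-2c_i\}$. By \eqref{eq:jumps} and \eqref{eq:union}, their total probability is at most
\[
2\sum_i\Prob(|\widetilde X_i|>c_i)\le\frac2{35n}.
\]
Consequently, with $z=m+\E W$,
\[
\cost_X\{x:\|x-z\|>C_2\}\le\frac7n\le2016\,\delta .
\]
Since $2017\delta<1$, the events $\{\|X-z\|\le C_2\}$ and $\{\|X\|\le1\}$ intersect. Hence $\|z\|\le C_2+1$, and
\[
\cost_X\{x:\|x\|>2C_2+1\}\le2016\,\delta .
\]
Letting $\delta$ decrease to $\Prob(\|X\|>1)$ proves the theorem with $L=\max\{10^4,2C_2+1\}$.
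\end{proof}

The comparison theorem is where the monotonicity of the forms is used.

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Adding a coordinate identically equal to $1$ preserves negative orthant dependence, so we may assume that $v_0=0$. Put $\|x\|=\|\sum_ix_iv_i\|$.

Let $\ell$ be a monotone truncated form and $\theta\ge0$. Then $e^{\theta\ell(x)}=\prod_ih_i(x_i)$, where the $h_i$ are positive, bounded and continuous. They are either all nondecreasing or all nonincreasing. Each set $\{h_i>s\}$ is thus empty, equal to $\R$, or an open half-line, and all these half-lines point in the same direction. Therefore
\[
\E e^{\theta\ell(Y)}=\int_{[0,\infty)^N}\Prob\bigl(h_i(Y_i)>s_i\ \forall i\bigr)\,ds\le\prod_i\E h_i(Y_i)=\E e^{\theta\ell(X)} .
\]
It follows that $\Prob(\ell(Y)\ge u')\le\kappa_X(\ell,u')$ for all $u'$. By the union bound, $\Prob(Y\in B)\le\cost_X(B)$ for every Borel set $B$. Take $B=\{x:\|x\|>Lu\}$ and apply Theorem \ref{thm:main}.
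\end{proof}

For the moment version, an orthant must be detected by a form whose moments are small. The doubling condition allows this after the thresholds are multiplied by a constant.

\begin{proof}[Proof of Theorem \ref{thm:moments}]
We may assume that $T$ has at least two points, so that $b_X(T)>0$. Put $\xi_i=\max\{|X_i|,\E|X_i|\}$. By the contraction principle and Jensen's inequality,
\[
\E\|\eps\xi\|_T\le2\,\E\|X\|_T=4b_X(T)=:S .
\]
Apply Proposition \ref{prop:decomposition} to $\xi$ and $T-T$, obtaining $\ell_k$, $\nu_k$ and $\Phi$. Then apply Proposition \ref{prop:orthants} to $\xi$ and $\Phi$, obtaining $\mathcal O$. We shall use the following consequence of $z^q\le(q/e)^qe^z$. For $Z\ge0$ and $q\ge1$,
\begin{equation}\label{eq:exp-moment}
\E e^Z\le e^q\quad\Longrightarrow\quad\|Z\|_{L_q}\le q .
\end{equation}

Consider $O=\{x_i\ge a_i\ \forall i\in I\}\in\mathcal O$. Discard from $I$ the indices with $a_i\le\E|X_i|$. This enlarges $O$ without changing $\Prob(\xi\in O)$. The set $I$ stays nonempty, because that probability is at most $3/4$.

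For $i\in I$ let $s_i=-\log\Prob(|X_i|\ge a_i)$. If $s_i$ is infinite, replace it by a large finite number. Since $\mathcal O$ is finite, this can be done so that the weights
\[
\nu_O=\sum_{i\in I}d_i,\qquad d_i=1+s_i,
\]
satisfy $\sum_Oe^{-\nu_O}\le1$. In every case $\Prob(|X_i|\ge a_i)\le e^{-s_i}$ and $\nu_O\ge|I|\ge1$.

Let $\gamma=2\log(2\alpha)$. The Paley--Zygmund inequality and \eqref{eq:doubling} give
\[
\Prob\bigl(|X_i|\ge\tfrac12\|X_i\|_{L_p}\bigr)\ge e^{-\gamma p},\qquad p\ge1 .
\]
Hence $\|X_i\|_{L_p}\le2a_i$ for $p=\max\{1,s_i/(2\gamma)\}$. Indeed, for $p>1$ the lower bound above exceeds $e^{-s_i}$, and for $p=1$ we have $\E|X_i|<a_i$. Moreover, $d_i\le(1+2\gamma)p$.

Set $M=12/\eta$. Iterating \eqref{eq:doubling} and using Markov's inequality, we find $K_0=K_0(\alpha,\eta)\ge1$ with
\[
\Prob(|X_i|>K_0a_i)\le e^{-Md_i},\qquad i\in I .
\]
Put $K=4K_0/\eta$ and
\[
g_O(x)=\frac2{\nu_O}\sum_{i\in I}\frac{d_i}{Ka_i}[x_i]_{Ka_i},\qquad
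V=\sum_{i\in I}d_i\one_{\{|X_i|>K_0a_i\}} .
\]
Then $|g_O(X)|\le\eta/2+2V/\nu_O$ and $\E e^{MV}\le2^{|I|}\le e^{3\nu_O}$. By \eqref{eq:exp-moment},
\[
\|g_O(X)\|_{L_{3\nu_O}}\le\frac\eta2+\frac6M=\eta .
\]

For the forms of the decomposition, put
\[
\widetilde g_k(x)=\frac\eta{3\nu_k}\,\ell_k(x/K).
\]
The variables $f_{k,i}(X_i/K)$ are symmetric and bounded in absolute value by $|f_{k,i}(\xi_i)|$. By \eqref{eq:bennett}, $\E e^{|\ell_k(X/K)|}\le2e^{\nu_k}\le e^{3\nu_k}$. Thus $\|\widetilde g_k(X)\|_{L_{3\nu_k}}\le\eta$.

List all the forms $g_O$ and $\widetilde g_k$ in order of increasing weight, and continue the list by zeros. Call the resulting sequence $(g_k)_{k\ge1}$. The sum of $e^{-\nu}$ over all weights is at most $2$. So the $k$th weight $\nu$ satisfies $k\le2e^\nu$, and hence $\log(k+2)\le3\nu$. This proves the moment bounds.

Finally, suppose that $|g_k(x)|\le1$ for all $k$. If $x_+/K$ or $x_-/K$ belonged to some $O\in\mathcal O$, we would have $|g_O(x)|=2$. Hence
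\[
\Phi(|x|/K)\le\Phi(x_+/K)+\Phi(x_-/K)\le CS .
\]
Also $|\ell_k(x/K)|\le3\nu_k/\eta$ for every $k$. Parts (ii) and (iii) of Proposition \ref{prop:decomposition} give $\|x/K\|_T\le CS/\eta$, which is \eqref{eq:polar}.
\end{proof}

\section{Untruncated bounds and cotype two}\label{sec:cotype}

In this section $0<r<1$, the $X_i$ are independent symmetric Weibull$(r)$ variables, and $p_k=\log(k+2)$. We use the moment estimate
\begin{equation}\label{eq:HMO}
\|X_y\|_{L_p}\simeq_r\sqrt p\,\|y\|_2+p^{1/r}\|y\|_\infty,\qquad p\ge1,
\end{equation}
which follows from \cite{HMO}; see \cite[Theorem 2.1 and Lemma 2.2]{HW}. A space $F$ has cotype $2$ if and only if
\[
\sum_i\|v_i\|^2\le C_F^2\,\E\Bigl\|\sum_iG_iv_i\Bigr\|^2
\]
for some $C_F$ and all finite sequences in $F$, where the $G_i$ are independent standard Gaussian variables. For this fact, the equivalence of Gaussian moments, and the Pietsch domination theorem, see \cite{DJT,LedTal}.

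The positive direction reduces to ellipsoids, a case due to Lata{\l}a \cite{Lat23}. We include a short proof of the version we need.

\begin{lemma}\label{lem:ellipsoid}
Let $A$ be an $N\times N$ matrix with Hilbert--Schmidt norm at most $1$. There are $y_k\in\R^N$ such that $\|Ax\|_2\le\sup_k|\ip{y_k}x|$ for all $x$, and $\|X_{y_k}\|_{L_{p_k}}\le C(r)$ for all $k$.
\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection of rank at most $n$. Let $z_1,\dots,z_{n^3}$ be the images under $P$ of independent standard Gaussian vectors. We claim that, if $n$ is at least a universal integer $n_0$, then with positive probability
\[
\max_l\|z_l\|_2\le2\sqrt n,\qquad\max_l\|z_l\|_\infty\le4\sqrt{\log n},
\]
and
\[
\max_l|\ip{z_l}x|\ge\tfrac12\sqrt{\log n}\,\|Px\|_2\qquad\text{for all }x .
\]
The first bound follows from Gaussian concentration. For the second, the coordinates of $z_l$ have variances $w_i\le1$ with $\sum_iw_i\le n$, and $e^{-u^2/(2w)}\le we^{-u^2/2}$ for $0<w\le1$ and $u^2\ge2$.

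For the third, take an $n^{-1/2}$-net of the unit sphere in the range of $P$, with at most $(3\sqrt n)^n$ points. At each point of the net, the maximum is below $\sqrt{\log n}$ with probability at most $(1-1/n)^{n^3}\le e^{-n^2}$. Passing from the net to the sphere loses at most $2$. This proves the claim.

The vectors $y_l=2z_l/\sqrt{n\log n}$ therefore satisfy
\begin{equation}\label{eq:flat}
\|y_l\|_2\le\frac4{\sqrt{\log n}},\qquad\|y_l\|_\infty\le\frac8{\sqrt n},\qquad
\max_l|\ip{y_l}x|\ge\frac{\|Px\|_2}{\sqrt n}.
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Let $P_j$, $j\ge0$, be the projection onto the span of the right singular vectors with indices in $[2^j,2^{j+1})$. Since $\sum_j2^j\sigma_{2^j}^2\le2$, we have
\[
\|Ax\|_2^2\le2\max_j2^{-j}\|P_jx\|_2^2 .
\]
Apply \eqref{eq:flat} to $P_j$ with $n=n_02^j$. Multiply the vectors by $\sqrt{2n_0}$, and list them in order of increasing $j$. A vector of block $j$ gets an index $k\le2n^3$, so $p_k\le4\log n$. The moment bound follows from \eqref{eq:HMO}.
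\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cotype}]
Let $F$ have cotype $2$, and define $Ux=\sum_ix_iv_i$. Suppose that vectors $x^j\in\R^N$ satisfy $\sum_j\ip{x^j}y^2\le\|y\|_2^2$ for all $y$. Comparison of Gaussian covariances gives
\[
\sum_j\|Ux^j\|^2\le C_F^2\,\E\Bigl\|U\sum_jG_jx^j\Bigr\|^2\le C_F^2\,\E\Bigl\|\sum_iG_iv_i\Bigr\|^2 .
\]
Thus the $2$-summing norm of $U$ is at most $CC_F\,\E\|\sum_iG_iv_i\|$. Since $\Prob(|G_i|>x)\le e\,\Prob(|X_i|>x)$, Lemma \ref{lem:thinning} bounds it by $CC_F\,\E\|UX\|$. The Pietsch theorem provides a matrix $A$ with $\|Ux\|\le\|Ax\|_2$ and with Hilbert--Schmidt norm at most $CC_F\,\E\|UX\|$. Lemma \ref{lem:ellipsoid} now gives \eqref{eq:property}.

Conversely, let $\ell_s(F)$ have the convex-hull property with constant $K$. Take nonzero $v_1,\dots,v_m\in F$ with $\sum_i\|v_i\|^2=1$, and put
\[
\beta=\Bigl(\E\Bigl\|\sum_iX_iv_i\Bigr\|^s\Bigr)^{1/s},\qquad B=\max_i\|v_i\|^{-1}.
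\]
On $n\times m$ arrays consider the seminorm
\[
\|x\|_*=\Bigl(\frac1n\sum_{j\le n}\Bigl\|\sum_{i\le m}x_{ji}v_i\Bigr\|^s\Bigr)^{1/s}.
\]
Its mean on a Weibull array is at most $\beta$. By \eqref{eq:property} and \eqref{eq:HMO}, there are arrays $y_k$ such that $\|x\|_*\le\sup_k|\ip{y_k}x|$ and
\[
\sqrt{p_k}\,\|y_k\|_2+p_k^{1/r}\|y_k\|_\infty\le M:=C(r)K\beta .
\]

Call a row $j$ \emph{bad} if some $y_k$ has an entry in that row exceeding $M/(Bp_k)$ in absolute value. Such an entry can occur only when $p_k^{1/r-1}<B$. Since $r<1$, this leaves finitely many $k$, and each of them has at most $B^2p_k$ such entries. The number of bad rows is therefore bounded independently of $n$. Fix $n$ so large that at least half of the rows are not bad.

Let $Y$ be a random array with independent rows. The bad rows are zero. Every other row equals $\pm e_i/\|v_i\|$, each sign with probability $\|v_i\|^2/2$, for $i\le m$. Then $\|Y\|_*\ge1/2$ surely.

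On the other hand, $\ip{y_k}Y$ is a sum of independent symmetric variables bounded by $M/p_k$, with total variance at most $M^2/p_k$. By \eqref{eq:bennett},
\[
\Prob(|\ip{y_k}Y|>4M)\le2e^{-3p_k}=2(k+2)^{-3}.
\]
These probabilities sum to less than $1$, so $1/2\le4M$. By homogeneity, all finite sequences in $F$ satisfy
\[
\Bigl(\sum_i\|v_i\|^2\Bigr)^{1/2}\le C(r)K\Bigl(\E\Bigl\|\sum_iX_iv_i\Bigr\|^s\Bigr)^{1/s}.
\]
Replace each $v_i$ by $l$ copies of $v_i/\sqrt l$, and let $l\to\infty$. The left-hand side does not change. The central limit theorem, with uniform integrability from \eqref{eq:HMO}, turns the $X_i$ on the right into Gaussian variables of the same variance. Hence $F$ has cotype $2$.

The last assertions follow because $\ell_2(F)$ has cotype $2$ whenever $F$ does, $\ell_q(\ell_q)$ is isometric to $\ell_q$, and $\ell_q$ has cotype $2$ exactly when $q\le2$.
\end{proof}

\end{document}
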